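# Which Noise Distributions Allow Automatic Smoothing?

Claude

*Autonomous unpublished manuscript*

A smoother is automatic if it performs about as well as the best setting of its tuning parameters without knowing the signal. We determine when this is possible for arbitrary candidate estimators. The data are $N$ independent observations with parameters in a compact subset of the line. Their distributions are assumed to vary continuously in total variation and to share a common component. The *price* of automatic smoothing is the smallest excess risk over the best of $M$ candidates that can be guaranteed for all candidates and all signals. For $\log M=o(\sqrt N)$ we compute the price per observation up to a vanishing error. Under squared error it tends to zero if and only if mixtures of the noise distributions are identifiable, a condition that excludes the binomial family on any interval. For Gaussian, Poisson, gamma, and negative binomial noise the price has order $\min(N,\sqrt N\log M)$. For standard Gaussian noise and unrestricted means it is asymptotic to $N\operatorname{erf}\{\log M/(2\sqrt N)\}$ as $N,M\to\infty$. These upper bounds are existence results. For bounded Poisson intensities we also give an explicit rule that is optimal within a factor of order $\sqrt{\log N}$.

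**Key Words:** Aggregation; Identifiability of mixtures; Oracle inequality; Penalized likelihood; Signal denoising; Smoothing parameter; Unbiased risk estimate.

## 1. INTRODUCTION

Donoho and Johnstone (1995) made wavelet shrinkage data-driven by minimizing the unbiased risk estimate of Stein (1981), known as SURE. Sardy, Antoniadis, and Tseng (2004) carried wavelet shrinkage over to Poisson, exponential, Bernoulli, and other data by means of an $l_1$-penalized likelihood. They extended the universal threshold, an approach continued by Sardy, van Cutsem, and van de Geer (2026), but regarded an extension of SURE as difficult. In their experiments the universal rule oversmoothed, and cross-validation was sometimes unstable. Their work leaves a basic question open. For which noise distributions can any rule match the best smoothing parameter, and at what cost?

Unbiased risk estimates are available for several exponential families (Hudson 1978; Eldar 2009; Deledalle 2017), and an approximate one for binomial data (Chen and Lei 2025). Unbiasedness alone does not make the minimizer of such an estimate a good choice, however. Existing guarantees mostly follow one of two routes.

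- They restrict the candidates to be projections or affine maps (Leung and Barron 2006; Dalalyan and Salmon 2012), to be Lipschitz (Bellec and Zhang 2021), or to lie close to small linear spaces (Baraud, Giraud, and Huet 2014).
- They split each observation in two, and compare with the candidates computed from noisier data (Nemirovski 2000; Oliveira, Lei, and Tibshirani 2021; Neufeld, Dharamshi, Gao, and Witten 2024).

The closest work is that of Ordentlich (2013). In the finite-alphabet setting of Weissman et al. (2005), he asked whether one can always denoise asymptotically as well as the better of two arbitrary denoisers. He showed that minimizing an unbiased loss estimate can fail, and he used randomization to obtain a positive answer for the binary symmetric channel.

This article places no restriction on the candidates and compares with their risks on the original data. There are three main findings.

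1. For a compact, continuous family of distributions with a common component, the price per observation is asymptotically given by a formula that involves a single observation, provided $\log M=o(\sqrt N)$. Under squared error the formula vanishes exactly when mixtures are identifiable. This answers Ordentlich's question positively for every invertible channel in which some output is reachable from all inputs. We also give an invertible channel for which the answer is negative.
2. Under squared error, and on compact intervals of means, the price has order $\min(N,\sqrt N\log M)$ for Gaussian, Poisson, gamma, and negative binomial noise. It is thus $o(N)$ if and only if $\log M=o(\sqrt N)$. For Gaussian noise with unrestricted means we find its exact asymptotic value.
3. For Poisson intensities with a known upper bound, an explicit rule attains this order within a factor $O(\sqrt{\log N})$. On average over a small random change of exposure, the same construction has an excess risk bound that does not depend on $N$.

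Identifiability of mixtures (Teicher 1961) is the classical condition for empirical Bayes estimation (Robbins 1964), whose connection with SURE was studied by Raphan and Simoncelli (2011). What is new here is that it suffices for competing with estimators that depend on the whole dataset in an arbitrary way.

Section 2 defines the price and gives its dual form. Section 3 characterizes the distributions for which it is negligible, and Section 4 determines its size. Section 5 constructs the Poisson rule. Section 6 returns to $l_1$-penalized likelihood, and Section 7 discusses limitations. Proofs are in the appendixes.

## 2. THE PRICE OF AUTOMATIC SMOOTHING

We observe $\mathbf s=(s_1,\dots,s_N)$, with independent $s_n\sim P_{\mu_n}$ and $\boldsymbol\mu\in C^N$. The distributions $P_\mu$ have jointly measurable densities $p_\mu$ with respect to a $\sigma$-finite measure $\nu$. We use two assumptions.

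**(A1)** The set $C\subset\mathbb R$ is compact, and $\mu\mapsto p_\mu$ is continuous in $L^1(\nu)$.

**(A2)** There are a probability measure $Q$ and a constant $\alpha>0$ such that $P_\mu\ge\alpha Q$ for all $\mu\in C$.

Both hold for a natural exponential family when the natural parameter ranges over a compact subset of the interior of its domain. They also hold for Poisson means in $[0,b]$, and for binomial probabilities in any closed interval other than $[0,1]$.

The loss $\ell(\mu,a)$ is continuous on $C\times A$, where $A$ is a compact metric space. An estimator $f$ is any measurable, possibly randomized, map from the data to $A^N$. Its risk is
$$R(f,\boldsymbol\mu)=\mathrm E_{\boldsymbol\mu}\sum_{n=1}^N\ell\{\mu_n,f_n(\mathbf s)\}.$$
For *squared error* we take $\ell(\mu,a)=(\mu-a)^2$ and let $A$ be the convex hull of $C$, with length $D$. Averaging out randomization and clipping to $A$ do not increase this risk.

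The price $\Delta_N(M)$, for $M\ge2$, is the infimum of the numbers $\delta$ with the following property. For all estimators $f_1,\dots,f_M$ there is an estimator $\hat f$ such that
$$R(\hat f,\boldsymbol\mu)\le\min_{k\le M}R(f_k,\boldsymbol\mu)+\delta\qquad\text{for all }\boldsymbol\mu\in C^N.\tag{2.1}$$
The index $k$ may encode a smoothing parameter, a wavelet, a link function, or an entirely different method. We write $f_{k,n}$ for the $n$th coordinate of $f_k$.

The price has a Bayesian description. A *labeled prior* is a finitely supported law for a pair $(\boldsymbol\mu,B)\in C^N\times\{1,\dots,M\}$. The data are drawn given $\boldsymbol\mu$, independently of $B$. Let $r(\boldsymbol\mu\mid\mathbf s)$ and $r(\boldsymbol\mu\mid\mathbf s,B)$ be the Bayes risks without and with the label. The *value of the label* is
$$\Gamma=r(\boldsymbol\mu\mid\mathbf s)-r(\boldsymbol\mu\mid\mathbf s,B).$$
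Put $q_k=\mathrm P(B=k\mid\mathbf s)$, $\bar{\boldsymbol\mu}=\mathrm E(\boldsymbol\mu\mid\mathbf s)$, and $\bar{\boldsymbol\mu}_k=\mathrm E(\boldsymbol\mu\mid\mathbf s,B=k)$. Under squared error,
$$\Gamma=\mathrm E\|\bar{\boldsymbol\mu}_B-\bar{\boldsymbol\mu}\|^2.\tag{2.2}$$

**Proposition 1.**

*(a) Under (A1), $\Delta_N(M)$ is the supremum of $\Gamma$ over all labeled priors. The same holds for Gaussian noise and squared error with $C=A=\mathbb R$.*

*(b) Assume (A1) and squared error, and let $\varepsilon>0$. For any nonrandomized candidates there is a randomized, data-dependent index $\hat k$ such that $\hat f=f_{\hat k}$ satisfies (2.1) with $\delta=D\sqrt{N\Delta_N(M)}+\varepsilon$.*

The proof is in Appendix A. Part (b) is relevant when a single candidate must be reported, for instance to preserve sparsity.

## 3. DISTRIBUTIONS THAT ALLOW AUTOMATIC SMOOTHING

For a prior $\pi$ on $C$, let $p_\pi=\int p_\mu\,\pi(d\mu)$, and let $r(\pi)$ be the Bayes risk for one observation. Mixtures are *identifiable* if $p_\pi$ determines $\pi$. Define
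$$\rho_M=\sup\Big\{r\Big(\sum_{k=1}^Mw_k\pi_k\Big)-\sum_{k=1}^Mw_k\,r(\pi_k)\;:\;p_{\pi_1}=\dots=p_{\pi_M}\Big\},\tag{3.1}$$
where $w$ ranges over probability vectors. This is the largest value of a label that is independent of the observation. A constraint of the same kind defines perfect privacy (Calmon, Makhdoumi, and Médard 2015).

**Theorem 1.** *Assume (A1) and (A2), and let the loss be continuous. Then $\Delta_N(M)\ge N\rho_M$ for all $N$ and $M$. If $M=M_N$ satisfies $\log M=o(\sqrt N)$, then*
$$\Delta_N(M)=N\rho_M+o(N).$$

The upper bound rests on an inequality for conditional mutual information. For every labeled prior,
$$\sum_{n=1}^NI(B;s_n\mid\mathbf s_{-n})\le2(\log M+\sqrt2)\sqrt{N/\alpha},\tag{3.2}$$
where $\mathbf s_{-n}$ omits the $n$th observation. However complicated the prior is, a typical observation is therefore almost independent of the label given the other observations. This reduces the problem to (3.1).

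**Corollary 1.** *Assume (A1), (A2), and squared error. The following are equivalent.*

1. *Mixtures are identifiable.*
2. *$\Delta_N(2)=o(N)$.*
3. *Whenever $\log M=o(\sqrt N)$, one can select among any $M$ nonrandomized candidates with excess risk $o(N)$, uniformly over candidates and signals.*

For exponential families the criterion depends only on the support.

**Corollary 2.** *Let the loss be squared error.*

*(a) Let $p_\mu(x)=\exp\{\eta x-\psi(\eta)\}$ be a nondegenerate natural exponential family with mean $\mu=\psi'(\eta)$. Let $\eta$ range over a compact interval of positive length in the interior of its domain. The statements of Corollary 1 hold if and only if*
$$\sum_{x\in\operatorname{supp}\nu}\frac1{1+|x|}=\infty.$$

*(b) For the binomial distribution with $m$ trials and success probability in $C=[a,b]$, $a<b$, we have $\rho_M=\rho_2$ for all $M$, and*
$$(D/2)^{2m+2}\le\rho_2\le(D/2)^{m+2}.$$
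*For Bernoulli data,*
$$\rho_2=\sup_{a<u<b}\frac{(u-a)^2(b-u)^2}{4u(1-u)}.$$

For example, Bernoulli probabilities in $[a,1-a]$, with $0<a<1/2$, have limiting price $(1/2-a)^4$ per observation. The binomial price never vanishes, but it decreases exponentially with the number of trials. Appendix B proves these results.

## 4. SIZE OF THE PRICE

The loss is squared error in this section, except where stated. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\operatorname{erf}(x)=2\Phi(x\sqrt2)-1$.

### 4.1 A LOWER BOUND

For $\mu\sim\pi$ and $s\sim P_\mu$, let $V$ be the variance of $\log\{p_\mu(s)/p_\pi(s)\}$.

**Theorem 2.** *Assume (A1), and fix a prior $\pi$ with $V<\infty$. If $V>0$, then for every sequence $M=M_N\ge2$,*
$$\Delta_N(M)\ge\{1-o(1)\}\,N\,r(\pi)\operatorname{erf}\Big(\frac{\log M}{\sqrt{8NV}}\Big).$$
*If $V=0$, then $\Delta_N(2)\ge\{r(\pi)/12-o(1)\}N$. In particular, if two distinct parameters give distributions that are not mutually singular, there is $c>0$ such that*
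$$\Delta_N(M)\ge c\min(N,\sqrt N\log M)$$
*for all large $N$ and all $M\ge2$.*

The candidates in the proof (Appendix C) are Bayes estimators for random codebooks whose rate is close to the mutual information. Decoding passes from success to failure over a window of order $\sqrt N$ in the logarithm of the codebook size (Polyanskiy, Poor, and Verdú 2010). Revealing the label shifts that logarithm by $\log M$.

Theorem 2 shows that the restriction on $M$ in Theorem 1 cannot be weakened. It also shows that (A2) cannot be dropped. Let $C=\{0,1,2\}$, and let $s$ equal $\mu$ or $\mu+1$ modulo 3 with equal probabilities. The transition matrix is invertible, so $\rho_M=0$. The uniform prior has $V=0$ and $r(\pi)>0$, so
$$\liminf_N\Delta_N(2)/N>0.$$
Appendix C shows that this also holds for Hamming loss. Ordentlich's question thus has a negative answer for this channel.

### 4.2 DIVISIBLE FAMILIES

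Let $h(P,P')=\|\sqrt p-\sqrt{p'}\|_2$ denote the Hellinger distance. Call a family of real observations *divisible*, with constants $v$ and $\kappa$, if for every small $t>0$ there are laws $P_\mu^t$ such that independent $s\sim P_\mu$ and $s'\sim P^t_\mu$ satisfy:

**(D1)** The sum $s+s'$ is sufficient for $\mu$ when $(s,s')$ is observed.

**(D2)** $\mathrm Es'=t\mu$, and $\log\mathrm Ee^{us'}\le t(u\mu+vu^2/2)$ for $|u|\le D/v$.

**(D3)** $\limsup_{t\to0}h(P_\mu*P_\mu^t,P_\mu)/t\le\kappa$ for every $\mu\in C$.

The variable $s'$ represents a little additional exposure. For the Gaussian, Poisson, gamma, and negative binomial families, with known variance or shape and mean in a compact interval, take $P_\mu^t$ to be the $t$th convolution power. Then (D1) follows from the exponential family form, and (D2) holds for large enough $v$. Condition (D3) follows from the closed-form Hellinger affinity in the first three cases, and from the compound Poisson representation in the fourth. For Poisson means in $[0,b]$ one can take $v=2b$ and $\kappa=\sqrt b/2$.

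**Theorem 3.** *A divisible family that satisfies (A1) has*
$$\Delta_N(M)\le4v\kappa\sqrt N(\log M+\sqrt2)\qquad\text{for all }N\text{ and }M.$$

Since also $\Delta_N(M)\le ND^2$, Theorems 2 and 3 give the order $\min(N,\sqrt N\log M)$ for these four families on any compact interval of means of positive length.

### 4.3 THE GAUSSIAN CASE

**Theorem 4.** *Let $P_\mu=\mathrm N(\mu,\sigma^2)$ with $\sigma$ known, and let $C=A=\mathbb R$. As $N$ and $M$ tend to infinity in any manner,*
$$\Delta_N(M)\sim\sigma^2N\operatorname{erf}\Big(\frac{\log M}{2\sqrt N}\Big).$$
*In particular, $\Delta_N(M)\sim\sigma^2\sqrt{N/\pi}\,\log M$ if in addition $\log M=o(\sqrt N)$.*

Theorems 3 and 4 are proved in Appendix D. The arguments draw on the relations between information and estimation of Guo, Shamai, and Verdú (2005), Atar and Weissman (2012), and Jiao, Venkat, and Weissman (2017).

## 5. AN EXPLICIT RULE FOR POISSON DATA

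The estimators obtained so far come from a minimax argument. For Poisson data we construct one that needs only evaluations of the candidates. Let $\boldsymbol\mu\in[0,b]^N$, and let $f_1,\dots,f_M$ be arbitrary maps from the counts to $[0,b]^N$. With $\mathbf e_n$ the $n$th unit vector, put
$$U_k(\mathbf s)=\|f_k(\mathbf s)\|^2-2\sum_{n:s_n>0}s_nf_{k,n}(\mathbf s-\mathbf e_n).$$
This is the usual unbiased estimate of $R(f_k,\boldsymbol\mu)-\|\boldsymbol\mu\|^2$ (Hudson 1978). Fix $\beta>0$. The rule has three steps.

1. Draw $T$ with density $\beta t^{\beta-1}$ on $(0,1)$, and thin the data: given $T$, the $s_n^\circ$ are independent $\operatorname{binomial}(s_n,T)$.
2. Average over this randomization to obtain $\bar U_k(\mathbf s)=\mathrm E\{U_k(\mathbf s^\circ)\mid\mathbf s\}$.
3. Return
$$\hat f(\mathbf s)=\sum_kw_k(\mathbf s)f_k(\mathbf s),\qquad w_k\propto\exp\{-\bar U_k/(4b\beta)\},\qquad\sum_kw_k=1.\tag{5.1}$$

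Exponential weighting of unbiased risk estimates is due to Leung and Barron (2006). Here the risk estimates are smoothed, while the candidates are applied to the full data. The law of $T$ makes $\bar U_k$ solve a resolvent equation, and this equation absorbs the bias caused by using the same data for the weights and for the candidates. The average in Step 2 can be approximated by Monte Carlo.

**Theorem 5.** *Under squared error, the rule (5.1) satisfies the following for every $\boldsymbol\mu\in[0,b]^N$.*

*(a) If $Nb\ge3$ and $\beta=\sqrt{Nb\log(Nb)}$, then*
$$R(\hat f,\boldsymbol\mu)\le\min_kR(f_k,\boldsymbol\mu)+11\,b\sqrt{Nb\log(Nb)}\,\log M.$$

*(b) For every $\beta>0$, with $T$ distributed as in Step 1,*
$$\mathrm E_TR(\hat f,T\boldsymbol\mu)\le\min_k\mathrm E_TR(f_k,T\boldsymbol\mu)+4b\beta\log M.$$

The proof is in Appendix E. In part (b) the same random exposure appears on both sides, and $\mathrm E(1-T)=1/(\beta+1)$. The factor $\sqrt N$ is thus the cost of requiring the bound at every single exposure.

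## 6. APPLICATION TO $l_1$-PENALIZED LIKELIHOOD

Let $[\boldsymbol\Phi_0\ \boldsymbol\Psi]$ be an orthonormal wavelet matrix whose $p_0$ coarse-scale columns $\boldsymbol\Phi_0$ span a space containing the constants. With log-likelihood $l$ and the identity link, the estimator of Sardy, Antoniadis, and Tseng (2004), constrained to $C^N$, is
$$\hat{\boldsymbol\mu}_\lambda\in\arg\min_{\boldsymbol\mu\in C^N}\ -l(\boldsymbol\mu;\mathbf s)+\lambda\|\boldsymbol\Psi'\boldsymbol\mu\|_1.$$

Consider first Poisson data with $C=[0,b]$, so that zero intensities are allowed. Take any list of smoothing parameters and wavelets whose length is polynomial in $N$. By Theorem 5(a), the rule (5.1) matches the best member of the list with leading constant one and remainder $O(\sqrt N\log^{3/2}N)$. For fixed $\beta$, the exposure-averaged remainder in Theorem 5(b) is $O(\log N)$. Neither statement needs any stability property of the optimization problem.

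For Bernoulli data with $C=[0,1]$, the obstruction of Section 3 is already present at the two ends of the regularization path.

**Proposition 2.** *For Bernoulli data and every estimator $\hat f$, there is $\boldsymbol\mu\in[0,1]^N$ at which, under squared error,*
$$R(\hat f,\boldsymbol\mu)\ge N/16\qquad\text{and}\qquad\inf_{\lambda\ge0}R(\hat{\boldsymbol\mu}_\lambda,\boldsymbol\mu)\le4p_0.$$

The proof is in Appendix F. No version of SURE or cross-validation can therefore match the best $\lambda$ uniformly over all signals for binary data.

## 7. CONCLUSION

Under (A1), (A2), and squared error, identifiability of mixtures decides whether arbitrary smoothers can be tuned at a negligible cost per observation. For the four divisible families considered, the cost has order $\min(N,\sqrt N\log M)$. For binomial data it is a fixed fraction of $N$.

These are worst-case results. They do not exclude smaller remainders for special candidates, or successful tuning for binary data when the signal is known to be smooth. Three problems are not settled here: the optimal remainder at a fixed exposure when the best risk is much smaller than $N$, the limiting price without (A2), and explicit rules that attain the bounds of Theorems 1, 3, and 4.

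## APPENDIXES

## A. PROOF OF PROPOSITION 1

Let $\Gamma^*$ be the supremum of $\Gamma$. Given a labeled prior, let $f_k$ be a Bayes estimator for the law of $\boldsymbol\mu$ given $B=k$. Then
$$\mathrm E\min_kR(f_k,\boldsymbol\mu)\le\mathrm ER(f_B,\boldsymbol\mu)=r(\boldsymbol\mu\mid\mathbf s,B),$$
whereas $\mathrm ER(\hat f,\boldsymbol\mu)\ge r(\boldsymbol\mu\mid\mathbf s)$ for every $\hat f$. Hence $\Delta_N(M)\ge\Gamma^*$.

Conversely, fix the candidates and a finite set $G\subset C^N$. Because randomization is allowed, the risk vectors on $G$ form a convex set. The minimax theorem gives
$$\inf_{\hat f}\max_{\boldsymbol\mu\in G}\{R(\hat f,\boldsymbol\mu)-\min_kR(f_k,\boldsymbol\mu)\}=\max_\Pi\inf_{\hat f}\mathrm E_\Pi\{R(\hat f,\boldsymbol\mu)-R(f_B,\boldsymbol\mu)\},\tag{A.1}$$
where $\Pi$ ranges over priors on $G$ and $B=B(\boldsymbol\mu)$ is a minimizing index. Since $\mathrm E_\Pi R(f_B,\boldsymbol\mu)\ge r(\boldsymbol\mu\mid\mathbf s,B)$, the right side is at most $\Gamma^*$. Under (A1) the risk functions of all estimators are equicontinuous. Taking for $G$ a fine net proves $\Delta_N(M)\le\Gamma^*$.

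In the Gaussian case with $C=\mathbb R$, only signals with $\min_kR(f_k,\boldsymbol\mu)<\infty$ impose a constraint. Fix one such signal $\boldsymbol\mu_0$, if there is any. For each such $\boldsymbol\mu$ consider the set of $\hat f\in L^2(P_{\boldsymbol\mu_0})$ with
$$R(\hat f,\boldsymbol\mu)\le\min_kR(f_k,\boldsymbol\mu)+\Gamma^*+\varepsilon.$$
These sets are convex, they are closed by Fatou's lemma, and the one indexed by $\boldsymbol\mu_0$ is bounded. By (A.1) they have the finite intersection property. Weak compactness provides a common element, which completes (a).

For (b), apply (A.1) to the convex class of randomized selection rules. Given $\Pi$, choose $\hat k=k$ with probability $q_k$. Let $a_0$ be the midpoint of $A$. Since $\sum_kq_k(\bar{\boldsymbol\mu}_k-\bar{\boldsymbol\mu})=\mathbf 0$,
$$\mathrm E\|f_{\hat k}-\boldsymbol\mu\|^2-\mathrm E\|f_B-\boldsymbol\mu\|^2=2\,\mathrm E\sum_kq_k\langle f_k-a_0\mathbf 1,\bar{\boldsymbol\mu}_k-\bar{\boldsymbol\mu}\rangle\le D\sqrt{N\Gamma^*},$$
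by the Cauchy–Schwarz inequality and (2.2). The same net argument concludes. ∎

## B. PROOFS FOR SECTION 3

### B.1 TWO INFORMATION INEQUALITIES

Put $L=\log M+\sqrt2$. For a probability vector $q$ of length $M$ and $x\ge0$,
$$\sum_kq_k1\{-\log q_k>\log M+x\}\le e^{-x}.\tag{B.1}$$
It follows that $\sum_kq_k\log^2q_k\le L^2$.

**Lemma 1.** *Let $P$ and $P'$ be two laws for a pair $(B,Y)$ with $B\in\{1,\dots,M\}$. Their conditional entropies satisfy*
$$|H_P(B\mid Y)-H_{P'}(B\mid Y)|\le2L\,h(P,P').$$

*Proof.* For $\mathbf a\in[0,\infty)^M$ let $\zeta(\mathbf a)=\sum_ka_k^2\log(\|\mathbf a\|^2/a_k^2)$. Its partial derivatives are $2a_k\log(\|\mathbf a\|^2/a_k^2)$, so $\|\nabla\zeta(\mathbf a)\|\le2L\|\mathbf a\|$. Integrating along a segment gives
$$|\zeta(\mathbf a)-\zeta(\mathbf a')|\le L\|\mathbf a-\mathbf a'\|(\|\mathbf a\|+\|\mathbf a'\|).$$
If $a_k(y)$ is the square root of the joint density at $(k,y)$, then $H(B\mid Y)$ is the integral of $\zeta\{\mathbf a(y)\}$. Integrate the last display in $y$ and apply the Cauchy–Schwarz inequality. ∎

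*Proof of (3.2).* Let $S$ contain each index independently with probability $t$. Form $\mathbf s^t$ by replacing the observations indexed by $S$ with independent draws from $Q$. Since $dQ/dP_\mu\le1/\alpha$ and $|\sqrt{1+x}-1|\le|x|$ for $x\ge-1$,
$$h^2\{P_\mu,(1-t)P_\mu+tQ\}\le t^2/\alpha.$$
The squared Hellinger distance is subadditive over products and convex under mixing. Lemma 1 therefore gives
$$H(B\mid\mathbf s^t)-H(B\mid\mathbf s)\le2Lt\sqrt{N/\alpha}.$$

On the other hand, $H(B\mid\mathbf s^t)\ge H(B\mid\mathbf s^t,S)$. The right side is the average over $S$ of $H(B\mid\mathbf s_{-S})$, and each of these terms is at least $H(B\mid\mathbf s)$. Keeping only the excess contributed by singletons,
$$H(B\mid\mathbf s^t)-H(B\mid\mathbf s)\ge t(1-t)^{N-1}\sum_nI(B;s_n\mid\mathbf s_{-n}).$$
Divide by $t$ and let $t\to0$. ∎

### B.2 PROOF OF THEOREM 1

*Lower bound.* Take $w$ and $\pi_1,\dots,\pi_M$ as in (3.1). Draw $B\sim w$, and then draw the $\mu_n$ independently from $\pi_B$. Because the marginals $p_{\pi_k}$ agree, $\mathbf s_{-n}$ is independent of $(B,\mu_n,s_n)$. The two Bayes risks are thus $Nr(\sum_kw_k\pi_k)$ and $N\sum_kw_kr(\pi_k)$. The first paragraph of Appendix A does not use finite support, so $\Delta_N(M)\ge N\rho_M$.

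*Upper bound.* Let $\mathcal P$ be the space of priors on $C$, and $\Omega_\infty$ the space of probability measures on $\mathcal P$. Both are compact in the weak topology. Let $\Omega_M$ be the closed subset of $\Omega_\infty$ consisting of measures with at most $M$ atoms. For $\omega\in\Omega_\infty$ put $\pi_\omega=\int\pi\,\omega(d\pi)$ and
$$g(\omega)=r(\pi_\omega)-\int r(\pi)\,\omega(d\pi),\qquad d(\omega)=\int\|p_\pi-p_{\pi_\omega}\|_1\,\omega(d\pi).$$

By (A1), the one-observation risk functions and the functions $\mu\mapsto P_\mu(E)$, for measurable $E$, form bounded equicontinuous families. Hence $r(\pi)$ and $p_\pi\in L^1$ are continuous in $\pi$, and $g$ and $d$ are continuous in $\omega$.

By definition, $\rho_M$ is the maximum of $g$ on $\Omega_M\cap\{d=0\}$. Define $\rho_\infty$ in the same way. If $d(\omega)=0$, all priors in the support of $\omega$ have the same marginal. Approximating $\omega$ by finitely supported measures on that support shows that $\rho_M\uparrow\rho_\infty$.

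Fix $\varepsilon>0$ and $M'\le\infty$. On the compact set $\Omega_{M'}\cap\{g\ge\rho_{M'}+\varepsilon\}$ the function $d$ is positive, and hence bounded away from zero. Since $g$ is bounded, there is $c=c(\varepsilon,M')$ such that
$$g\le\rho_{M'}+\varepsilon+c\,d\qquad\text{on }\Omega_{M'}.\tag{B.2}$$

Now take a labeled prior with $M\le M'$ labels. Let $\omega_n\in\Omega_M$ give mass $\mathrm P(B=k\mid\mathbf s_{-n})$ to the law of $\mu_n$ given $(\mathbf s_{-n},B=k)$. Given $(\boldsymbol\mu,B,\mathbf s_{-n})$, the observation $s_n$ has law $P_{\mu_n}$. As the loss is additive, this implies $\Gamma=\sum_n\mathrm Eg(\omega_n)$. Pinsker's inequality gives $\mathrm Ed(\omega_n)\le\{2I(B;s_n\mid\mathbf s_{-n})\}^{1/2}$. Combining (B.2), (3.2), Jensen's inequality, and Proposition 1,
$$\frac{\Delta_N(M)}N\le\rho_{M'}+\varepsilon+c\Big(\frac{4L}{\sqrt{\alpha N}}\Big)^{1/2}.$$

The last term tends to zero when $\log M=o(\sqrt N)$. Every subsequence has a further subsequence along which $M$ is constant or tends to infinity. Take $M'=M$ in the first case and $M'=\infty$ in the second, and let $\varepsilon\to0$. ∎

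### B.3 PROOF OF COROLLARY 1

Identifiability gives $\rho_M=0$. Statements 2 and 3 then follow from Theorem 1 and Proposition 1(b). Statement 3 implies statement 2, which implies $\rho_2=0$. It remains to deduce identifiability from $\rho_2=0$.

Let $\mathcal K$ be the space of finite signed measures $\tau$ on $C$ such that $\int p_\mu\,\tau(d\mu)=0$ almost everywhere. Every such measure has total mass zero. A nonzero one is therefore a multiple of $\pi_1-\pi_2$, for two priors with a common marginal $p$. Let $\bar\mu_1$ and $\bar\mu_2$ be their posterior means. With equal weights, the expression in (3.1) equals
$$\frac14\int(\bar\mu_1-\bar\mu_2)^2p\,d\nu.\tag{B.3}$$
If $\rho_2=0$, it follows that $\int\mu p_\mu\,\tau(d\mu)=0$ almost everywhere. Thus $\mathcal K$ is stable under multiplication by $\mu$. All moments of every $\tau\in\mathcal K$ then vanish, and so $\mathcal K=\{0\}$. ∎

### B.4 PROOF OF COROLLARY 2

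(a) By continuity in $x$, a measure $\tau$ belongs to $\mathcal K$ if and only if $e^{-\psi(\eta)}\tau$ annihilates the function $\eta\mapsto e^{\eta x}$ for every $x\in\operatorname{supp}\nu$. By the Hahn–Banach theorem, identifiability means that these functions have dense span among the continuous functions of $\eta$.

Put $y=e^\eta$. We use the Müntz theorem away from the origin (Borwein and Erdélyi 1995, sec. 4.2): for distinct real numbers $x_j$, the powers $y^{x_j}$ have dense span in $C[y_1,y_2]$, $0<y_1<y_2$, if and only if $\sum_{x_j\ne0}1/|x_j|=\infty$. For a countable support this is equivalent to the stated condition. An uncountable support contains a bounded infinite sequence, so both density and the stated condition hold.

(b) Two priors have the same binomial marginal $p$ exactly when their first $m$ moments agree. If their moments of order $m+1$ differ by $\delta$, expanding the polynomial $\mu p_\mu(x)$ gives
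$$p(x)\{\bar\mu_1(x)-\bar\mu_2(x)\}=(-1)^{m-x}\binom mx\delta.\tag{B.4}$$
If $p$ vanishes somewhere, then $\delta=0$ and the expression in (3.1) is zero. Otherwise that expression equals $\sum_x\binom mx^2/p(x)$ times the variance, under $w$, of the moments of order $m+1$. This variance is largest for equal weights on the two extreme values, so $\rho_M=\rho_2$.

By duality, the largest possible $|\delta|$ is twice the error of best uniform approximation of $\mu^{m+1}$ on $[a,b]$ by polynomials of degree at most $m$. By Chebyshev's theorem it equals $2^{1-m}(D/2)^{m+1}$. The Cauchy–Schwarz inequality gives $\sum_x\binom mx^2/p(x)\ge4^m$, and the lower bound follows from (B.3) and (B.4). For the upper bound, $|\bar\mu_1-\bar\mu_2|\le D$ shows that (B.3) is at most $D2^m|\delta|/4$.

When $m=1$ and the common mean is $u$, the second moment ranges over an interval of length $(u-a)(b-u)$, and $\sum_x1/p(x)=1/\{u(1-u)\}$. This gives the Bernoulli formula. ∎

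## C. PROOF OF THEOREM 2

Write $r=r(\pi)$, and let $I_\pi$ be the mean of $\log\{p_\mu(s)/p_\pi(s)\}$. Draw a codebook $\boldsymbol\mu^1,\dots,\boldsymbol\mu^K$ with all entries independent from $\pi$. Let $e(K)$ be the Bayes risk of the uniform prior on the codebook, averaged over codebooks. Splitting a codebook of size $KM$ into $M$ equal groups, labeled by $B$, and applying Proposition 1 gives
$$\Delta_N(M)\ge e(KM)-e(K).\tag{C.1}$$

Let $J$ be the true index and $J'$ an independent draw from its posterior. Then $e(K)=\frac12\mathrm E\|\boldsymbol\mu^J-\boldsymbol\mu^{J'}\|^2$. The posterior weights are proportional to
$$W_j=\prod_np_{\mu_n^j}(s_n)/p_\pi(s_n).$$
The variable $\log W_J$ is a sum of $N$ independent, identically distributed terms with mean $I_\pi$ and variance $V$.

*Step 1. If $\log K\le NI_\pi+O(\sqrt N)$, then*
$$e(K)/N=r\,\mathrm P(J'\ne J)+o(1).\tag{C.2}$$

By symmetry take $J=1$. Let $E_j$ be the event that $|\frac12\|\boldsymbol\mu^1-\boldsymbol\mu^j\|^2-Nr|>\varepsilon N$. Bounding the sum of the weights from below by $W_1$,
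$$\mathrm P(J'\ne1,E_{J'})\le\mathrm P(W_1<Ke^{-N^{2/3}})+e^{N^{2/3}}\mathrm E(W_21_{E_2}).$$
The first term tends to zero by Chebyshev's inequality. Weighting by $W_2$ turns $\boldsymbol\mu^2$ into a draw from the posterior under the product prior $\pi^{\otimes N}$. The variables $\frac12(\mu_n^1-\mu_n^2)^2$ are then independent and bounded, with mean $r$. Hoeffding's inequality gives $\mathrm E(W_21_{E_2})\le2e^{-c\varepsilon^2N}$ for some $c>0$. Since $\varepsilon$ is arbitrary, (C.2) follows.

*Step 2. For every $\gamma>0$,*
$$\mathrm E\frac{W_J}{W_J+K-1}\le\mathrm P(J'=J)\le\mathrm P(W_J>\gamma)+\frac\gamma K.\tag{C.3}$$

These are the bounds of Yassaee, Aref, and Gohari (2013) and Verdú and Han (1994). The first is Jensen's inequality, because each incorrect word has a weight of conditional mean one. For the second, conditionally on the codebook,
$$\mathrm P(J'=J,W_J\le\gamma)\le\frac\gamma K\sum_j\int\mathrm P(J'=j\mid\mathbf s)\prod_np_\pi(s_n)\,\nu(ds_n)=\frac\gamma K.$$

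*Step 3. The case $V>0$.* Here $I_\pi>0$. Suppose that $(\log K-NI_\pi)/\sqrt{NV}\to z$. Apply the central limit theorem to (C.3) with $\gamma=K/N$. Together with (C.2), this yields
$$e(K)/N\to r\,\Phi(z).\tag{C.4}$$

By passing to subsequences, we may assume that $\log M/\sqrt{NV}\to2z_0\in[0,\infty]$. If $0<z_0<\infty$, choose $K$ with $z=-z_0$. Then (C.1) gives $\liminf\Delta_N(M)/N\ge r\{2\Phi(z_0)-1\}$, as required. The case $z_0=\infty$ follows by monotonicity in $M$.

If $z_0=0$, fix $z>0$ and put
$$K_0=\lceil e^{NI_\pi-z\sqrt{NV}}\rceil,\qquad j_0=\lceil2z\sqrt{NV}/\log M\rceil.$$
Sum (C.1) over $K=K_0M^j$ for $0\le j<j_0$, and apply (C.4) at both ends. This gives
$$j_0\,\Delta_N(M)\ge N\big[r\{2\Phi(z)-1\}-o(1)\big].$$
Letting $N\to\infty$ and then $z\to0$ shows that $\liminf\Delta_N(M)/(\sqrt N\log M)\ge r\varphi(0)/\sqrt V$. This is the claimed bound in this regime.

*Step 4. The case $V=0$.* Now $W_J=e^{NI_\pi}$. Put $K_0=\lceil e^{NI_\pi}/100\rceil$. By (C.2) and (C.3),
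$$e(K_0)\le\{r/100+o(1)\}N,\qquad e(2^{10}K_0)\ge\{7r/8-o(1)\}N.$$
Summing (C.1) over ten doublings gives $\Delta_N(2)\ge\{r/12-o(1)\}N$.

On $C=\{0,1,2\}$, the Bayes risks for Hamming loss and squared error are within a factor 4 of each other. To see this, use the posterior mode in one direction and the rounded posterior mean in the other. Because $7/32>4/100$, the same ten doublings give a bound linear in $N$ for Hamming loss.

For the last assertion of the theorem, let $\pi$ be uniform on the two parameters. Then $r>0$. The variable $\log(p_\mu/p_\pi)$ is at most $\log2$, and $\mathrm E(p_\pi/p_\mu)\le1$, so $V<\infty$. One of the two cases above applies. ∎

## D. PROOFS OF THEOREMS 3 AND 4

### D.1 PROOF OF THEOREM 3

Fix a labeled prior and draw additional independent observations $s_n'\sim P_{\mu_n}^t$. By (D1), Lemma 1, (D3), and the finiteness of the support,
$$I(B;\mathbf s'\mid\mathbf s)=H(B\mid\mathbf s)-H(B\mid\mathbf s+\mathbf s')\le2L\kappa\sqrt N\,t+o(t).$$

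Fix $\mathbf s$ and $k$, and set $\mathbf u=(\bar{\boldsymbol\mu}_k-\bar{\boldsymbol\mu})/v$, so that $|u_n|\le D/v$. By the variational formula for relative entropy and (D2), the relative entropy of the law of $\mathbf s'$ given $(\mathbf s,B=k)$ from its law given $\mathbf s$ is at least
$$t\langle\mathbf u,\bar{\boldsymbol\mu}_k\rangle-\frac{tv}2\|\mathbf u\|^2-\log\mathrm E(e^{t\langle\mathbf u,\boldsymbol\mu\rangle}\mid\mathbf s)=\frac t{2v}\|\bar{\boldsymbol\mu}_k-\bar{\boldsymbol\mu}\|^2+O(t^2).$$
The remainder is uniform in $\mathbf s$ and $k$ because $\mathbf u$ and $\boldsymbol\mu$ are bounded. Averaging and using (2.2) gives $I(B;\mathbf s'\mid\mathbf s)\ge t\Gamma/(2v)+O(t^2)$. Let $t\to0$ and apply Proposition 1. ∎

### D.2 PROOF OF THEOREM 4

By scaling, take $\sigma=1$.

*Lower bound.* Let $\pi$ be uniform on $[-a,a]$ with $a\ge1$, and write $s=\mu+z$. The quantity $2ap_\pi(s)=\Phi(s+a)-\Phi(s-a)$ lies between $\varphi(|z|+1)$ and 1, and it tends to 1 in probability as $a\to\infty$. Its logarithm therefore tends to zero in $L^2$, and $V\to\operatorname{var}(z^2/2)=1/2$.

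Moreover $r(\pi)=1-\mathrm E\{\mathrm E(z\mid s)^2\}$. The variable $\mathrm E(z\mid s)=-p_\pi'(s)/p_\pi(s)$ tends to zero in probability and has bounded fourth moment, so $r(\pi)\to1$. The lower bound follows from Theorem 2 and the inequality $\operatorname{erf}(yx)\ge\min(1,y)\operatorname{erf}(x)$ for $x,y>0$.

*Upper bound.* Fix a labeled prior, discarding labels of probability zero. Put
$$F_k=-\log q_k,\qquad F=F_B(\mathbf s),\qquad\Lambda=\|\mathbf s-\boldsymbol\mu\|^2-N.$$
Let $\tau$ and $\tau_k$ be the traces of the covariance matrices of $\boldsymbol\mu$ given $\mathbf s$ and given $(\mathbf s,B=k)$. Differentiating Bayes' formula gives
$$\nabla F_k=\bar{\boldsymbol\mu}-\bar{\boldsymbol\mu}_k,\qquad\operatorname{div}\nabla F_k=\tau-\tau_k.$$
Thus $\Gamma=\mathrm E(\tau-\tau_B)=\mathrm E\|\nabla F_B\|^2$. Also $\tau\le N+\mathrm E(\Lambda\mid\mathbf s)$, and so $\Gamma\le N$.

Let $\theta$ have bounded continuous first and second derivatives. Two Gaussian integrations by parts, given $(\boldsymbol\mu,B)$, yield
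$$\mathrm E\{\theta(F)\Lambda\}=\mathrm E\{\theta'(F)(\tau-\tau_B)+\theta''(F)\|\nabla F_B\|^2\}.\tag{D.1}$$

Consider any sequence of labeled priors. We may assume that $\log M/\sqrt N\to c\in[0,\infty]$. If $c=\infty$, the bound $\Gamma\le N$ suffices.

If $c=0$, take $\theta(x)=x$. By (B.1), $\mathrm E(F-\log M)_+^2\le2$, and therefore
$$\Gamma=\mathrm E(F\Lambda)\le(\log M)\,\mathrm E\Lambda_++2\sqrt N.$$
This is the required bound, because $\mathrm E\Lambda_+\sim\sqrt{2N}\varphi(0)$ and $M\to\infty$.

Finally let $0<c<\infty$. By (B.1), along a further subsequence $(F/\sqrt N,\Lambda/\sqrt{2N})$ converges in law to a pair $(X,Z)$, where $0\le X\le c$ and $Z$ is standard normal. Both coordinates have bounded fourth moments.

Let $\chi:\mathbb R\to[0,1]$ be smooth with bounded derivative, and apply (D.1) to $\theta(x)=\sqrt N\int_0^{x/\sqrt N}\chi$. The term containing $\theta''$ is $O(\sqrt N)$. In addition,
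$$\mathrm E[\{1-\theta'(F)\}(\tau-\tau_B)]\le N\,\mathrm E\{1-\theta'(F)\}+\mathrm E|\Lambda|.$$
Adding the two contributions to $\Gamma$ and passing to the limit,
$$\limsup\frac\Gamma N\le\sqrt2\int_0^c\chi(x)\,\mathrm E(Z1_{X>x})\,dx+\mathrm E\{1-\chi(X)\}.\tag{D.2}$$
By approximation in $L^1$ of the sum of Lebesgue measure on $[0,c]$ and the law of $X$, (D.2) holds for every Borel function $\chi$ with values in $[0,1]$.

Let $G$ be the distribution function of $X$, and put $\mathcal I=\varphi\circ\Phi^{-1}$. Among events of a given probability, an upper tail of $Z$ maximizes the integral of $Z$. Hence $\mathrm E(Z1_{X>x})\le\mathcal I\{G(x)\}$.

Put $y_0=\varphi(c/\sqrt2)$. Choose $\chi=1$ at the atoms of $X$, and $\chi=\min\{1,y_0/\mathcal I(G)\}$ elsewhere. The first term of (D.2) is then at most $\sqrt2\,cy_0$. For the second, represent $X$ as $G^{-1}(U)$ with $U$ uniform. We have $G(X)=U$ unless $X$ is an atom, so
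$$\mathrm E\{1-\chi(X)\}\le\int_0^1\Big\{1-\frac{y_0}{\mathcal I(u)}\Big\}_+du=\int\{\varphi(z)-y_0\}_+\,dz=\operatorname{erf}(c/2)-\sqrt2\,cy_0.$$
Thus $\limsup\Gamma/N\le\operatorname{erf}(c/2)$, and Proposition 1 completes the proof. ∎

## E. PROOF OF THEOREM 5

All functions of the counts below grow at most polynomially. We repeatedly use the Poisson identity
$$\mathrm E\{s_ng(\mathbf s-\mathbf e_n)\}=\mu_n\,\mathrm Eg(\mathbf s).\tag{E.1}$$
Thinning with retention probability $e^{-t}$ is a Markov semigroup with generator
$$\mathcal Lg(\mathbf s)=\sum_ns_n\{g(\mathbf s-\mathbf e_n)-g(\mathbf s)\}.$$
From any starting point it visits finitely many states. Because $-\log T$ is exponential with rate $\beta$, we have $\bar U_k=\int_0^\infty\beta e^{-\beta t}e^{t\mathcal L}U_k\,dt$, and hence $(\beta-\mathcal L)\bar U_k=\beta U_k$. With $F_k=-\log w_k$, this gives
$$U_k-U_j=4b(\beta-\mathcal L)(F_k-F_j).\tag{E.2}$$

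Let $v_n=\sum_kw_k(f_{k,n}-\hat f_n)^2$, so that $\|\hat f\|^2=\sum_kw_k\|f_k\|^2-\sum_nv_n$. By (E.1),
$$R(\hat f,\boldsymbol\mu)-\|\boldsymbol\mu\|^2-\mathrm E\sum_kw_kU_k=\sum_n\mathrm E\Big[2\mu_n\sum_kw_k(\mathbf s+\mathbf e_n)\{f_{k,n}(\mathbf s)-\hat f_n(\mathbf s)\}-v_n(\mathbf s)\Big].\tag{E.3}$$

The numbers $x_k=\{f_{k,n}(\mathbf s)-\hat f_n(\mathbf s)\}/(2b)$ satisfy $|x_k|\le1/2$ and have mean zero under $w(\mathbf s)$. The variational formula for the relative entropy $\mathrm{KL}$, together with $e^x\le1+x+x^2$ for $|x|\le1$, gives
$$\sum_kw_k(\mathbf s+\mathbf e_n)x_k\le\mathrm{KL}\{w(\mathbf s+\mathbf e_n)\,\|\,w(\mathbf s)\}+\frac{v_n(\mathbf s)}{4b^2}.$$
Since $\mu_n\le b$, the terms in $v_n$ contribute a nonpositive amount to (E.3). By (E.1), the right side of (E.3) is therefore at most
$$4b\,\mathrm E\sum_ns_n\mathrm{KL}\{w(\mathbf s)\,\|\,w(\mathbf s-\mathbf e_n)\}=4b\,\mathrm E\sum_kw_k\mathcal LF_k.$$

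Now subtract $R(f_j,\boldsymbol\mu)-\|\boldsymbol\mu\|^2=\mathrm EU_j$ and insert (E.2). The terms $\sum_kw_k\mathcal LF_k$ cancel. As $\sum_kw_kF_k\le\log M$, we obtain, for every $j$,
$$R(\hat f,\boldsymbol\mu)-R(f_j,\boldsymbol\mu)\le4b\beta\log M+4b\,\mathrm E_{\boldsymbol\mu}(\mathcal LF_j-\beta F_j).\tag{E.4}$$

*Part (a).* Let $\Lambda=\sum_n(\mu_n-s_n)$. By (E.1), the last expectation in (E.4) equals $\mathrm E\{F_j(\Lambda-\beta)\}$, and $F_j\ge0$. On the event $\Lambda>\beta$ the total count is at most $Nb$, so every $\bar U_k$ lies in $[-2Nb^2,Nb^2]$. On that event,
$$4bF_j\le4b\log M+3Nb^2/\beta\le4b\log M+3b\beta.$$
The Poisson lower tail bound $\mathrm P(\Lambda>x)\le e^{-x^2/(2Nb)}$ gives
$$\mathrm E(\Lambda-\beta)_+\le(Nb/\beta)\,e^{-\beta^2/(2Nb)}\le1.$$
The excess risk is thus at most $4b\beta\log M+4b\log M+3b\beta$. This is at most $11b\beta\log M$, because $\beta>1.8$ and $M\ge2$.

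*Part (b).* The function $y(t)=\mathrm E_{e^{-t}\boldsymbol\mu}F_j$ is bounded and nonnegative on $[0,\infty)$, with $y'(t)=\mathrm E_{e^{-t}\boldsymbol\mu}\mathcal LF_j$. Apply (E.4) at $e^{-t}\boldsymbol\mu$ and integrate against $\beta e^{-\beta t}dt$. The last term contributes
$$4b\beta\int_0^\infty e^{-\beta t}\{y'(t)-\beta y(t)\}\,dt=-4b\beta\,y(0)\le0.\qquad∎$$

## F. PROOF OF PROPOSITION 2

With probability one half let $\boldsymbol\mu=\frac12\mathbf 1$, and otherwise let $\boldsymbol\mu$ be uniform on $\{0,1\}^N$. The data are uniform on $\{0,1\}^N$ in both cases. Given the data, $\mu_n$ equals $1/2$ or $s_n$ with equal probabilities, so the Bayes risk is $N/16$. It remains to bound the best risk at each of these signals.

If $\boldsymbol\mu\in\{0,1\}^N$, then $\hat{\boldsymbol\mu}_0=\mathbf s=\boldsymbol\mu$.

If $\boldsymbol\mu=\frac12\mathbf 1$, take $\lambda=2\sqrt N$. The score $\boldsymbol\xi=\nabla l(\boldsymbol\mu;\mathbf s)$ has independent entries $\pm2$ with mean zero, so $\|\boldsymbol\Psi'\boldsymbol\xi\|_\infty\le\lambda$. The function $-l$ is strongly convex with modulus one, and $\boldsymbol\Psi'\boldsymbol\mu=\mathbf 0$. The error $\boldsymbol\delta=\hat{\boldsymbol\mu}_\lambda-\boldsymbol\mu$ therefore satisfies
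$$\|\boldsymbol\delta\|^2\le\langle\boldsymbol\xi,\boldsymbol\delta\rangle-\lambda\|\boldsymbol\Psi'\boldsymbol\delta\|_1\le\|\boldsymbol\Phi_0'\boldsymbol\xi\|\,\|\boldsymbol\delta\|.$$
Hence $\mathrm E\|\boldsymbol\delta\|^2\le\mathrm E\|\boldsymbol\Phi_0'\boldsymbol\xi\|^2=4p_0$. ∎

## REFERENCES

Atar, R., and Weissman, T. (2012), "Mutual Information, Relative Entropy, and Estimation in the Poisson Channel," *IEEE Transactions on Information Theory*, 58, 1302–1318.

Baraud, Y., Giraud, C., and Huet, S. (2014), "Estimator Selection in the Gaussian Setting," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50, 1092–1119.

Bellec, P. C., and Zhang, C.-H. (2021), "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *The Annals of Statistics*, 49, 1864–1903.

Borwein, P., and Erdélyi, T. (1995), *Polynomials and Polynomial Inequalities*, New York: Springer-Verlag.

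Calmon, F. P., Makhdoumi, A., and Médard, M. (2015), "Fundamental Limits of Perfect Privacy," in *Proceedings of the IEEE International Symposium on Information Theory*.

Chen, Y., and Lei, L. (2025), "Compound Estimation for Binomials," arXiv:2512.25042.

Dalalyan, A. S., and Salmon, J. (2012), "Sharp Oracle Inequalities for Aggregation of Affine Estimators," *The Annals of Statistics*, 40, 2327–2355.

Deledalle, C.-A. (2017), "Estimation of Kullback–Leibler Losses for Noisy Recovery Problems Within the Exponential Family," *Electronic Journal of Statistics*, 11, 3141–3164.

Donoho, D. L., and Johnstone, I. M. (1995), "Adapting to Unknown Smoothness via Wavelet Shrinkage," *Journal of the American Statistical Association*, 90, 1200–1224.

Eldar, Y. C. (2009), "Generalized SURE for Exponential Families: Applications to Regularization," *IEEE Transactions on Signal Processing*, 57, 471–481.

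Guo, D., Shamai, S., and Verdú, S. (2005), "Mutual Information and Minimum Mean-Square Error in Gaussian Channels," *IEEE Transactions on Information Theory*, 51, 1261–1282.

Hudson, H. M. (1978), "A Natural Identity for Exponential Families With Applications in Multiparameter Estimation," *The Annals of Statistics*, 6, 473–484.

Jiao, J., Venkat, K., and Weissman, T. (2017), "Relations Between Information and Estimation in Discrete-Time Lévy Channels," *IEEE Transactions on Information Theory*, 63, 3579–3594.

Leung, G., and Barron, A. R. (2006), "Information Theory and Mixing Least-Squares Regressions," *IEEE Transactions on Information Theory*, 52, 3396–3410.

Nemirovski, A. (2000), "Topics in Non-Parametric Statistics," in *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*, Berlin: Springer-Verlag.

Neufeld, A., Dharamshi, A., Gao, L. L., and Witten, D. (2024), "Data Thinning for Convolution-Closed Distributions," *Journal of Machine Learning Research*, 25.

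Oliveira, N. L., Lei, J., and Tibshirani, R. J. (2021), "Unbiased Risk Estimation in the Normal Means Problem via Coupled Bootstrap Techniques," arXiv:2111.09447.

Ordentlich, E. (2013), "Denoising as Well as the Best of Any Two Denoisers," in *Proceedings of the IEEE International Symposium on Information Theory*.

Polyanskiy, Y., Poor, H. V., and Verdú, S. (2010), "Channel Coding Rate in the Finite Blocklength Regime," *IEEE Transactions on Information Theory*, 56, 2307–2359.

Raphan, M., and Simoncelli, E. P. (2011), "Least Squares Estimation Without Priors or Supervision," *Neural Computation*, 23, 374–420.

Robbins, H. (1964), "The Empirical Bayes Approach to Statistical Decision Problems," *The Annals of Mathematical Statistics*, 35, 1–20.

Sardy, S., Antoniadis, A., and Tseng, P. (2004), "Automatic Smoothing With Wavelets for a Wide Class of Distributions," *Journal of Computational and Graphical Statistics*, 13, 399–421.

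Sardy, S., van Cutsem, M., and van de Geer, S. (2026), "The Pivotal Information Criterion," arXiv:2603.04172.

Stein, C. M. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

Teicher, H. (1961), "Identifiability of Mixtures," *The Annals of Mathematical Statistics*, 32, 244–248.

Verdú, S., and Han, T. S. (1994), "A General Formula for Channel Capacity," *IEEE Transactions on Information Theory*, 40, 1147–1157.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. (2005), "Universal Discrete Denoising: Known Channel," *IEEE Transactions on Information Theory*, 51, 5–28.

Yassaee, M. H., Aref, M. R., and Gohari, A. (2013), "A Technique for Deriving One-Shot Achievability Results in Network Information Theory," in *Proceedings of the IEEE International Symposium on Information Theory*.
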